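\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\alph*),ref=(\alph*)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\newcommand\R{\mathbb R}
\newcommand\C{\mathcal C}
\newcommand\M{\mathcal M}
\newcommand\ba{\boldsymbol\alpha}
\newcommand\udim{\overline{\dim}_{\mathrm M}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\dist{\operatorname{dist}}

\title{Avoiding Strict Saddles of H\"older-Smooth Functions via Generalized
Descent Methods: Generic Step-Sizes and the Kakeya Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

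\begin{abstract}
Rescaling the gradient by a power of its norm allows a constant step-size on
functions whose gradient is only H\"older continuous. We ask whether the
resulting method avoids strict saddle points for almost every initial point and
step-size, and we show that the answer is governed by the Kakeya problem. The
discretized Kakeya conjecture in $\R^{n+1}$ implies avoidance in $\R^n$. Hence
avoidance holds for $n\le2$, by the theorems of C\'ordoba and of Wang and Zahl.
Conversely, avoidance in $\R^n$ implies that Nikodym sets in $\R^n$ have full
upper Minkowski dimension, and avoidance for all $n$ implies the Kakeya
conjecture for upper Minkowski dimension in all dimensions. If each coordinate,
or each pair of coordinates, has its own constant step-size, then avoidance
holds unconditionally in every dimension. With a single step-size, it fails in
the plane if the step-size is prescribed or if the gradient is merely
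continuous.

\medskip\noindent
\textbf{Keywords} Nonconvex optimization $\cdot$ Generalized descent methods
$\cdot$ H\"older continuous gradient $\cdot$ Strict saddle points $\cdot$ Kakeya
conjecture $\cdot$ Nikodym sets
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the problem
\begin{equation}\label{eq:prob}
 \min_{x\in\R^n} f(x)
\end{equation}
in the following setting.

\begin{ass}[Basic assumptions]\label{ass:basic}
The cost function in \eqref{eq:prob} has two properties:
\begin{enumerate}
\item $f\in\C^{1,\nu}_L(\R^n)$ for some $\nu\in(0,1)$ and $L>0$, i.e.,
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$;
\item $f$ attains its infimum.
\end{enumerate}
\end{ass}

Ahookhosh, Ghaderi, Kabgani, and Rahimi \cite{AGKR} introduced a family of
generalized descent algorithms (DEAL), defined by the inequality
\begin{equation}\label{eq:deal}
 f(x^{k+1})\le f(x^k)-\rho\|\nabla f(x^k)\|^\theta,\qquad \rho>0,\ \theta>1 .
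\end{equation}
Its constant step-size instance, DEAL-C \cite[Algorithm 2]{AGKR}, satisfies
\eqref{eq:deal} with $\theta=1+1/\nu$. With steepest descent directions it reads
\begin{equation}\label{eq:dealc}
 x^{k+1}=x^k-\alpha\|\nabla f(x^k)\|^\beta\,\nabla f(x^k),
\end{equation}
where $\beta=(1-\nu)/\nu$ and $\alpha=L^{-1/\nu}$. Since $L$ may be
overestimated, every $\alpha\in(0,L^{-1/\nu}]$ is admissible. Under a local
Kurdyka-{\L}ojasiewicz (KL) inequality, the analysis in \cite{AGKR} gives
convergence to a critical point. Optimality of the limit is obtained there from a
global KL inequality, which excludes all nonoptimal critical points. It is
natural to ask what DEAL-C does when saddle points are present.

We call a critical point $\bar x$ a \emph{strict saddle} if $f$ is of class
$\C^2$ near $\bar x$ and $\nabla^2f(\bar x)$ has a negative eigenvalue. The
question is whether the following statement is true.
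\begin{description}
\item[$\mathsf A(n)$:] For every $f:\R^n\to\R$ satisfying
Assumption~\ref{ass:basic}, the pairs $(x^0,\alpha)\in\R^n\times(0,L^{-1/\nu}]$
for which DEAL-C converges to a strict saddle form a Lebesgue null set.
\end{description}

For gradient descent on $\C^2$ functions with $L$-Lipschitz gradient, avoidance
of strict saddles for every $\alpha<1/L$ is due to Lee et al.\
\cite{LSJR,LPPSJR}. Mu\c{s}at and Boumal \cite{MB25,MB26} treat all $\C^2$
functions for almost every step-size, as well as line searches and vanishing
step-sizes. Cheridito, Jentzen, and Rossmann \cite{CJR} allow a null set of
nonsmooth points, Davis and Drusvyatskiy \cite{DD} study proximal methods for
weakly convex functions, and Bodard and Patrinos \cite{BP} study nonlinear
preconditioning. The standard argument has two steps. The orbits that stay near
a saddle lie in a hypersurface, and preimages of null sets under the iteration
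are null. The second step uses a derivative of the iteration map, or a Lipschitz
bound on its inverse.

Neither is available under Assumption~\ref{ass:basic}, since $\nabla f$ may be
nowhere differentiable away from the saddles. We use instead the fact that the
next iterate moves along a straight line as $\alpha$ varies. This gives a family
of lines in $\R^{n+1}$, one through each point of $\R^n\times\{0\}$. How small
the union of such a family can be is the Kakeya problem. We are not aware of an
earlier avoidance theorem for the class $\C^{1,\nu}_L$, or of an earlier link
between saddle avoidance and the Kakeya problem.

\subsection{Contribution}
We obtain three results.
\begin{description}
\item[(i) Avoidance for H\"older-smooth functions.]
The discretized Kakeya conjecture in $\R^{n+1}$ implies $\mathsf A(n)$. In
particular, $\mathsf A(1)$ and $\mathsf A(2)$ are true. If blocks of at most two
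coordinates have their own constant step-sizes, then avoidance holds
unconditionally in every dimension (Theorem~\ref{thm:avoid}). The saddles may be
degenerate and nonisolated, and plain gradient descent is also covered.

\item[(ii) Necessity of the Kakeya conjecture.]
$\mathsf A(n)$ implies the Nikodym conjecture in $\R^n$. If $\mathsf A(n)$ holds
for all $n$, then so does the Kakeya conjecture in every dimension. Both
conjectures are meant here for upper Minkowski dimension
(Theorem~\ref{thm:converse}). From a small Nikodym set we build a cost function
for which $x^1$ determines the unknown step-size. The gradient at $x^1$ can then
aim $x^2$ exactly at the stable manifold of a saddle.

\item[(iii) Necessity of the hypotheses.]
For every $n\ge2$, avoidance fails for a prescribed step-size, including the one
in \cite{AGKR}. For $\C^1$ functions it fails on a set of pairs $(x^0,\alpha)$
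of positive measure (Theorem~\ref{thm:sharp}).
\end{description}
Results (i) and (ii) involve two standard forms of the Kakeya conjecture, which
are not known to us to be equivalent. We do not decide $\mathsf A(n)$ for $n\ge3$.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results we quote.
Section~\ref{sec:avoid} proves the avoidance theorem. Section~\ref{sec:traps}
contains the converse and the counterexamples, and Section~\ref{sec:concl} lists
what remains open. One technical lemma is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
We write $B(x;r)$ for the open Euclidean ball, $|E|$ for the Lebesgue measure of
a set $E$, and $E^\delta$ for its open $\delta$-neighborhood. The upper Minkowski
dimension of a nonempty bounded set $E\subset\R^d$ is
\[
 \udim E=d-\liminf_{\delta\downarrow0}\frac{\log|E^\delta|}{\log\delta}.
\]
Thus $\udim E<d$ if and only if $|E^\delta|\le\delta^\sigma$ for some $\sigma>0$
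and all small $\delta$. This dimension does not increase under Lipschitz maps
and is subadditive under Cartesian products. We call a subset of $\R^d$
\emph{thin} if it is covered by countably many bounded sets of upper Minkowski
dimension less than $d$. Thin sets are null. The letters $c,C$ denote positive
constants that may change from line to line.

For $\beta\ge0$ we put $J(u)=\|u\|^\beta u$ and $G=J\circ\nabla f$. The map $J$
is of class $\C^1$ on $\R^n$ and is a smooth diffeomorphism of
$\R^n\setminus\{0\}$.

A function $f\in\C^1$ satisfies the \emph{KL inequality} at $\bar x$ with exponent
$\vartheta\in(0,1)$ if $(f(x)-f(\bar x))^\vartheta\le C\|\nabla f(x)\|$ for all
$x$ near $\bar x$ with $f(x)>f(\bar x)$. The next fact is needed only in
Corollary~\ref{cor:min}; for its first part see also \cite{AMA}.

\begin{fact}[Convergence of DEAL {\cite[Theorems 3.1 and 3.2]{AGKR}}]\label{fact:deal}
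Let $f\in\C^1$ attain its infimum, and let a sequence satisfy \eqref{eq:deal} and
$\|x^{k+1}-x^k\|\le C\|\nabla f(x^k)\|^{\theta-1}$. Then its cluster points are
critical. If the KL inequality holds at one of them with exponent $\vartheta$,
then the sequence converges, and it does so linearly when $\vartheta=1/\theta$.
\end{fact}

\subsection{Kakeya and Nikodym Sets}
A \emph{Kakeya set} in $\R^d$ is a compact set containing a unit segment in
every direction. The Kakeya conjecture for upper Minkowski dimension asserts
that $\udim K=d$ for every such set $K$. It follows from the discretized form
below, in which a \emph{$\delta$-tube} is the $\delta$-neighborhood of a unit
segment. See \cite{Mattila} for background.

\begin{defin}[Discretized Kakeya conjecture]\label{def:K}
$\mathsf K(d)$ is the following statement. For every $\varepsilon>0$ there is
$q>1$ such that, for all small $\delta>0$ and all $\lambda\in(0,1]$,
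\[
 \Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ge\delta^\varepsilon\lambda^q\sum_{T\in\mathbb T}|T|
\]
whenever $\mathbb T$ is a family of $\delta$-tubes in the unit ball of $\R^d$
with $\delta$-separated directions, and the sets $Y(T)\subset T$ are measurable
with $|Y(T)|\ge\lambda|T|$.
\end{defin}

\begin{fact}[Low dimensions]\label{fact:K}
$\mathsf K(2)$ holds \cite{Cordoba}, and $\mathsf K(3)$ holds
\cite[Theorem 1.2]{WZ}.
\end{fact}

To our knowledge, both forms of the conjecture are open in general dimension.

\begin{defin}[Nikodym set]\label{def:N}
A compact set $N\subset\R^n$ is a \emph{Nikodym set} if the lines that contain a
nondegenerate segment of $N$ cover a set of positive measure.
\end{defin}

The Nikodym conjecture for upper Minkowski dimension asserts that $\udim N=n$.
It is usually stated for the smaller class of sets whose lines cover a cube.

\begin{fact}[Nikodym's theorem \cite{Nikodym,Falconer}]\label{fact:N}
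There is a null set $N_0\subset\R^2$ such that every $x\in\R^2$ lies on a line
$\ell$ with $\ell\setminus\{x\}\subset N_0$.
\end{fact}

\begin{rem}\label{rem:null}
It follows that null Nikodym sets in the sense of Definition~\ref{def:N} exist
for every $n\ge2$. Enlarge $N_0$ to a null $G_\delta$ set. Then
$\{(x,e):\|e\|=1,\ x+[1,2]e\subset N_0\}$ is a $G_\delta$ set that projects onto
$\R^2$. By the Jankov--von Neumann and Lusin theorems, it has a continuous
selection $e(x)$ on a compact set $X$ of positive measure. The set
$\{x+te(x):x\in X,\ t\in[1,2]\}\times[0,1]^{n-2}$ is as required.
\end{rem}

\section{Generalized Descent Methods: Avoidance of Strict Saddles}\label{sec:avoid}
We treat one and several step-sizes together. Split
$\R^n=\R^{n_1}\times\dots\times\R^{n_m}$. For $\ba\in(0,\infty)^m$, let $D_{\ba}$
be the diagonal matrix that multiplies the $i$th block by $\alpha_i$, and let
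$\underline\alpha$ and $\overline\alpha$ be the smallest and largest entries of
$\ba$. The step-sizes are taken from the open cone
\[
 \Lambda=\Big\{\ba\in(0,\infty)^m:\ \underline\alpha>\tfrac{\beta}{1+\beta}\,\overline\alpha\Big\}.
\]

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (DEAL-C with block step-sizes)\\[1mm]
\textbf{Initialization:} $x^0\in\R^n$, $\beta\ge0$, $\ba\in\Lambda$.\\
\textbf{For} $k=0,1,2,\dots$, set
$x^{k+1}=x^k-\|\nabla f(x^k)\|^\beta D_{\ba}\nabla f(x^k)$.}}
\end{center}

For $m=1$ we have $\Lambda=(0,\infty)$, and Algorithm~1 is \eqref{eq:dealc}. For
$m>1$ its directions are generalized sufficient descent directions in the sense
of \cite[Definition 4.1]{AGKR}. We regard the step-sizes as part of the state and
study the map
\[
 \Phi(x,\ba)=\big(x-D_{\ba}G(x),\,\ba\big),\qquad (x,\ba)\in\R^n\times\Lambda .
\]

We begin near a saddle. For $\beta>0$ the derivative of $\Phi$ there is the
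identity, so the center-stable manifold theorem gives no information. We adapt
the cone argument behind that theorem \cite{Shub}.

\begin{lem}[Orbits that stay near a saddle]\label{lem:local}
Let $\bar x$ be a strict saddle of $f\in\C^1$, and let $\ba^*\in\Lambda$. Then
$(\bar x,\ba^*)$ has a bounded open neighborhood $U$ such that
$W_U=\{\zeta:\Phi^k(\zeta)\in U\text{ for all }k\ge0\}$ satisfies
$\udim W_U\le n+m-1$.
\end{lem}

\begin{proof}
Put $H=\nabla^2f(\bar x)$ and $U=B(\bar x;r)\times B(\ba^*;r)$. Let
$\epsilon>0$ denote a quantity that tends to $0$ with $r$; the constants $c,C$
do not depend on $r$. Take $(x,\ba),(\tilde x,\tilde\ba)\in W_U$, and put
$\Delta=\tilde x-x$ and $\tau=\|\tilde\ba-\ba\|$. Let $\Delta^+$ be the
difference of the next iterates. We show that the component of $\Delta$ in a
fixed nonzero subspace is bounded by a constant times the sum of $\tau$ and the
norm of a complementary component. Then $W_U$ is a Lipschitz graph over a bounded
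subset of a proper subspace of $\R^{n+m}$, which proves the lemma.

\emph{Case $\beta>0$.} Put $g=\nabla f(x)$, $\tilde g=\nabla f(\tilde x)$, and
\[
 A=\int_0^1J'\big(g+t(\tilde g-g)\big)\,dt,\qquad
 b=\int_0^1\|g+t(\tilde g-g)\|^\beta dt .
\]
The symmetric matrix $J'(u)$ has its eigenvalues in
$[\|u\|^\beta,(1+\beta)\|u\|^\beta]$. Hence $bI\preceq A\preceq(1+\beta)bI$.
Moreover, $c\max\{\|g\|,\|\tilde g\|\}^\beta\le b\le\epsilon$. Since
$\ba^*\in\Lambda$,
\begin{equation}\label{eq:pos}
 \ip{\xi}{D_{\ba}A\xi}\ge
 \big(\overline\alpha-(1+\beta)(\overline\alpha-\underline\alpha)\big)b\|\xi\|^2
 \ge c\,b\|\xi\|^2,\qquad\forall\xi\in\R^n .
\end{equation}
We have $\|\tilde g-g-H\Delta\|\le\epsilon\|\Delta\|$ and
$\|J(\tilde g)\|\le Cb\|\tilde g\|$. Therefore $\Delta^+=\Delta-S$, where
\[
 S=D_{\ba}A(\tilde g-g)+(D_{\tilde\ba}-D_{\ba})J(\tilde g)=D_{\ba}AH\Delta+be,
 \qquad\|e\|\le\epsilon(\|\Delta\|+\tau).
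\]
Let $\Pi$ be the orthogonal projection onto $\ker H$. For a small constant
$\mu\in(0,1)$ define
\[
 V(\Delta)=-\ip{H\Delta}{\Delta}-\mu^2\big(\|\Pi\Delta\|^2+\tau^2\big),
\]
and take $r$ so small that $\epsilon\le\mu^2$. Suppose that $V(\Delta)>0$. From
$\|\Delta-\Pi\Delta\|\le C\|H\Delta\|$ we obtain
$|\ip{H\Delta}\Delta|\le C\|H\Delta\|^2$, and so
\[
 V(\Delta)\le C\|H\Delta\|^2,\qquad \mu(\|\Delta\|+\tau)\le C\|H\Delta\|,
\]
with $C$ independent of $\mu$. Thus $\|e\|\le C\mu\|H\Delta\|$ and
$\|S\|\le Cb\|H\Delta\|$. Together with \eqref{eq:pos}, this gives
\begin{align*}
 V(\Delta^+)-V(\Delta)
 &=2\ip{H\Delta}S-\ip{HS}S+2\mu^2\ip{\Pi\Delta}S-\mu^2\|\Pi S\|^2\\
 &\ge(2c-C\mu)\,b\|H\Delta\|^2\ge c\,b\|H\Delta\|^2
\end{align*}
if $\mu$ is small. Also $\|\tilde g-g\|\ge\|H\Delta\|/2$, so that
$b\ge c\|H\Delta\|^\beta$. We conclude that
$V(\Delta^+)\ge V(\Delta)+cV(\Delta)^{1+\beta/2}$. Since $\Phi(W_U)\subset W_U$,
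the step can be repeated, and $V$ tends to infinity along two bounded orbits.
This is impossible, so $V(\Delta)\le0$. Let $\xi$ be a unit eigenvector of $H$
with a negative eigenvalue, and write $\Delta=s\xi+\Delta'$ with
$\Delta'\perp\xi$. Then $V(\Delta)\le0$ gives $|s|\le C(\|\Delta'\|+\tau)$.

\emph{Case $\beta=0$.} We use the inner product $\ip{D_{\ba^*}^{-1}\cdot}{\cdot}$
and its norm. For this inner product, $I-D_{\ba^*}H$ is self-adjoint and has an
eigenvalue larger than $1$. We have $\Delta^+=(I-D_{\ba^*}H)\Delta+e$ with
$\|e\|\le\epsilon(\|\Delta\|+\tau)$. Write $\Delta=\Delta_u+\Delta'$, where
$\Delta_u$ is the component belonging to the eigenvalues of modulus larger than
$1$, and let $\lambda>1$ be the least of these moduli. If
$\|\Delta_u\|>\|\Delta'\|+\tau$, then
\[
 \|\Delta_u^+\|\ge(\lambda-2\epsilon)\|\Delta_u\|,\qquad
 \|(\Delta^+)'\|+\tau<(1+2\epsilon)\|\Delta_u\| .
\]
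For $4\epsilon<\lambda-1$ the inequality therefore persists, and $\Delta_u$ grows
geometrically. Hence $\|\Delta_u\|\le\|\Delta'\|+\tau$.
\end{proof}

We next control preimages under $\Phi$. Fix a nondegenerate compact interval
$I\subset(0,\infty)$ and $R>0$. For a bounded measurable $h\ge0$ on
$\R^d\times I$, define
\[
 \M_\delta h(x)=\sup_{\|v\|\le R}\ \frac1{|I|\,|B(0;\delta)|}
 \int_I\int_{B(0;\delta)}h(x+z-\alpha v,\alpha)\,dz\,d\alpha,
 \qquad x\in B(0;R)\subset\R^d .
\]
The projective change of variables in the next proof is the one that Tao
\cite{Tao} used to relate the Kakeya and Nikodym maximal functions.

\begin{lem}[Maximal inequality]\label{lem:max}
Let $\mathsf K(d+1)$ hold and $\varepsilon>0$. For every sufficiently large
$p<\infty$ there is $C$ such that, for all small $\delta$ and all $h$,
\[
 \int_{B(0;R)}(\M_\delta h)^p\le C\delta^{-\varepsilon}\int_{\R^d\times I}h^p .
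\]
\end{lem}

\begin{proof}
Let $E\subset\R^d\times I$ be measurable and $\lambda\in(0,1)$. Take a maximal
$C_0\delta$-separated subset $x_1,\dots,x_l$ of $\{\M_\delta1_E>\lambda\}$. For
each $i$ there is $v_i$, with $\|v_i\|\le R$, such that $E$ fills more than a
fraction $\lambda$ of
\[
 Z_i=\{(x_i+z-\alpha v_i,\alpha):\|z\|<\delta,\ \alpha\in I\}.
\]
The map $\pi(y,\alpha)=(y/\alpha,1/\alpha)$ is bi-Lipschitz on bounded subsets of
$\R^d\times I$. It sends the axis of $Z_i$ to the segment
$\{(tx_i-v_i,t):1/t\in I\}$, which has direction $(x_i,1)$. For a small constant
$c_0$, the set $c_0\pi(Z_i)$ thus lies in a $\delta$-tube $T_i$ of this direction
inside the unit ball, and $|c_0\pi(Z_i\cap E)|\ge c\lambda|T_i|$. The directions
are $\delta$-separated if the constant $C_0$ is large. By $\mathsf K(d+1)$ we get
$|E|\ge c\,\delta^\varepsilon\lambda^q\,l\,\delta^d$, and maximality gives
\begin{equation}\label{eq:weak}
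 |\{\M_\delta1_E>\lambda\}|\le Cl\delta^d\le C\delta^{-\varepsilon}\lambda^{-q}|E| .
\end{equation}
For a general $h$ and $\lambda>0$, put $E_j=\{h>2^{j-1}\lambda\}$. Then
$h\le\lambda/2+\sum_{j\ge0}2^j\lambda1_{E_j}$. So $\M_\delta h(x)>\lambda$ forces
$\M_\delta1_{E_j}(x)>4^{-j-1}$ for some $j\ge0$. By \eqref{eq:weak},
\[
 |\{\M_\delta h>\lambda\}|\le C\delta^{-\varepsilon}\sum_{j\ge0}4^{jq}\,|\{h>2^{j-1}\lambda\}| .
\]
Multiplying by $p\lambda^{p-1}$ and integrating proves the claim for $p>2q$.
\end{proof}

Because of the factor $\delta^{-\varepsilon}$, this inequality does not control
preimages of arbitrary null sets. It does control preimages of thin sets. H\"older
continuity makes those preimages thin again, so the argument can be iterated.

\begin{prop}[Preimages of thin sets]\label{prop:pull}
Let $G:\R^n\to\R^n$ be H\"older continuous on every ball, and let
$\mathsf K(n_i+1)$ hold for $i=1,\dots,m$. If $E\subset\R^{n+m}$ is thin, then
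$\Phi^{-1}(E)$ is thin.
\end{prop}

\begin{proof}
We may assume that $E$ is bounded and that $|E^\delta|\le\delta^\sigma$ for all
small $\delta$, where $\sigma>0$. Let $F$ be the intersection of $\Phi^{-1}(E)$
with a compact subset of $\R^n\times\Lambda$. It suffices to show that
$\udim F<n+m$.

Choose $R_0$ and $I$ such that $F^r\subset B(0;R_0)\times I^m$ for small $r$. Let
$R\ge R_0$ bound $\|G\|$ on $B(0;R_0)$. The formula for $\Phi$ defines a
$\kappa$-H\"older map on $B(0;R_0)\times I^m$ for some $\kappa>0$. Hence
$\Phi(F^r)\subset E^\delta$ with $\delta=Cr^\kappa$.

Let $h$ be the indicator function of $E^{(m+1)\delta}$, viewed as a function of
the $m$ pairs $(y_i,\alpha_i)\in\R^{n_i}\times I$. Let $\M^{(i)}_\delta$ be the
maximal operator acting on the $i$th pair. If $(x,\ba)\in F^r$, then $h$ equals
$1$ at $(x_i+z_i-\alpha_iG_i(x),\alpha_i)_{i\le m}$ whenever all
$\|z_i\|<\delta$. Averaging over $z$ and $\ba$, we obtain
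\[
 |\{\ba:(x,\ba)\in F^r\}|\le|I|^m\,\M^{(1)}_\delta\cdots\M^{(m)}_\delta h(x),
 \qquad x\in B(0;R_0).
\]
Integrate in $x$, use H\"older's inequality, and apply Lemma~\ref{lem:max} in each
block, with $\varepsilon=\sigma/(2m)$ and a common exponent $p$. The result is
\[
 |F^r|\le C\big(\delta^{-m\varepsilon}|E^{(m+1)\delta}|\big)^{1/p}
 \le Cr^{\kappa\sigma/(2p)} .\qedhere
\]
\end{proof}

We can now prove the first main result.

\begin{thm}[Avoidance of strict saddles]\label{thm:avoid}
Let $\nabla f$ be H\"older continuous on every ball, and let $\beta\ge0$. Let
$\mathcal W$ be the set of $(x^0,\ba)\in\R^n\times\Lambda$ for which Algorithm~1
converges to a strict saddle.
\begin{enumerate}
\item\label{av:a} If $\mathsf K(n_i+1)$ holds for $i=1,\dots,m$, then $\mathcal W$
is thin, and hence null.
\item\label{av:b} If $n_i\le2$ for all $i$, then $\mathcal W$ is null, whatever
the dimension $n$.
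\item\label{av:c} $\mathsf K(n+1)$ implies $\mathsf A(n)$. In particular,
$\mathsf A(1)$ and $\mathsf A(2)$ hold.
\end{enumerate}
\end{thm}

\begin{proof}
By the Lindel\"of property, countably many neighborhoods $U_j$ from
Lemma~\ref{lem:local} cover all pairs consisting of a strict saddle and a point
of $\Lambda$. An orbit of $\Phi$ that converges to such a pair eventually stays in
some $U_j$. Therefore
\[
 \mathcal W\subset\bigcup_j\bigcup_{k\ge0}\Phi^{-k}(W_{U_j}).
\]
Each $W_{U_j}$ is thin. The field $G$ is H\"older continuous on every ball,
because $J\in\C^1$. Proposition~\ref{prop:pull} and induction on $k$ give
Assertion~\ref{av:a}. Assertions~\ref{av:b} and~\ref{av:c} follow from it and
Fact~\ref{fact:K}, with $m=1$ for the latter.
\end{proof}

As a consequence, convergence to a global minimizer can be guaranteed in the
presence of saddles, where a global KL inequality cannot hold.

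\begin{cor}[Convergence to global minimizers]\label{cor:min}
Let $f$ be coercive, satisfy Assumption~\ref{ass:basic}, and satisfy the KL
inequality at every critical point. Suppose that every nonoptimal critical point
is a strict saddle. Let $\beta=(1-\nu)/\nu$ and $n_i\le2$ for all $i$. Then, for
almost every $(x^0,\ba)\in\R^n\times\Lambda$ with
$L\overline\alpha^{1+\nu}\le\underline\alpha$, Algorithm~1 converges to a global
minimizer. The convergence is linear if the KL exponent at the limit is
$\nu/(1+\nu)$.
\end{cor}

\begin{proof}
Put $\theta=2+\beta=1+1/\nu$. Then
$\|x^{k+1}-x^k\|\le\overline\alpha\|\nabla f(x^k)\|^{\theta-1}$, and the
H\"olderian descent lemma gives
\[
 f(x^k)-f(x^{k+1})\ge
 \Big(\underline\alpha-\tfrac{L\overline\alpha^{1+\nu}}{1+\nu}\Big)\|\nabla f(x^k)\|^\theta
 \ge\tfrac{\nu\underline\alpha}{1+\nu}\|\nabla f(x^k)\|^\theta .
\]
The iterates are bounded by coercivity. Now apply Fact~\ref{fact:deal} and
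Theorem~\ref{thm:avoid}~\ref{av:b}.
\end{proof}

\begin{rem}\label{rem:diff}
If $\nabla f$ is differentiable almost everywhere, as it is for weakly convex or
semialgebraic $f\in\C^1$, then one step-size suffices in every dimension, by the
usual Jacobian argument (cf.\ \cite{MB25}). Indeed, the Jacobian of $\Phi$ is
$\det(I-\alpha G'(x))$. This is a nonzero polynomial in $\alpha$, so it is nonzero
almost everywhere. The points of differentiability of $\Phi$ split into countably
many sets on which $\Phi$ is Lipschitz \cite[3.1.8]{Federer}. By the area formula,
preimages of null sets are null, and Lemma~\ref{lem:local} applies as before.
\end{rem}

\section{Revealing Fields and Instances of Trapping}\label{sec:traps}
In this section $n\ge2$ and there is a single step-size. To send an iterate to a
given point, a gradient field has to know that step-size. The following
definition describes how it can be read from the iterate.

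\begin{defin}[Revealing field]\label{def:rev}
A continuous map $g:\R^n\to\R^n\setminus\{0\}$ is a \emph{revealing field} if
there are a continuous function $\psi:\R^n\to\R$ and a compact set
$P\subset\R^n\times(0,\infty)$ of positive measure such that
\[
 \psi\big(x-\alpha g(x)\big)=\alpha,\qquad\forall(x,\alpha)\in P .
\]
It is \emph{$\kappa$-H\"older revealing} if both $g$ and $\psi$ can be taken
$\kappa$-H\"older continuous.
\end{defin}

\subsection{From Nikodym Sets to Revealing Fields}
We send the lines from different cubes into independently translated copies of a
Nikodym set. The copies are so small that a typical point of one is far from all
the others. Such a point identifies the cube from which its line came. The
outcome resembles Larman's disjoint segments in $\R^3$ whose endpoints have
positive measure \cite{Larman}, but we need the plane as well, and a H\"older
estimate.

\begin{prop}[Existence of revealing fields]\label{prop:rev}
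Let $N\subset\R^n$ be a Nikodym set.
\begin{enumerate}
\item\label{rev:a} If $|N|=0$, then there is a revealing field on $\R^n$.
\item\label{rev:b} If $\udim N<n$, then there is a $\kappa$-H\"older revealing
field on $\R^n$ for some $\kappa\in(0,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $x=(w,z)\in\R^{n-1}\times\R$, and call $z$ the height. The line through $x$
with slope $v\in\R^{n-1}$ reaches height $t$ at
\[
 \ell(x,v,t)=\big(w+(t-z)v,\ t\big).
\]

\emph{Step 1: normalization.}
Fix a coordinate to serve as the height, an integer $R\ge1$, and rationals
$t_1<t_2$. Consider the closed set of points $x$ for which some $\|v\|\le R$
satisfies $\ell(x,v,t)\in N$ for all $t\in[t_1,t_2]$. These countably many sets
cover the lines in Definition~\ref{def:N}, so one of them has positive measure.
Dilate so that $t_2-t_1=10$, and translate so that this set meets $[0,1]^n$ in a
set $X$ of positive measure. After the reflection $z\mapsto1-z$ if necessary,
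there is $T\ge2$ such that every $x\in X$ has a slope $\hat v(x)$ with
\begin{equation}\label{eq:datum}
 \|\hat v(x)\|\le R,\qquad \ell(x,\hat v(x),t)\in N\quad\forall t\in[T-1,T+2].
\end{equation}
Taking the lexicographically least slope makes $\hat v$ a Borel map. Put
\[
 \Omega=[-C_1,C_1]^{n-1}\times[-1,1],\qquad C_1=\sqrt n+2R+1 .
\]
Choose integers $k_j\le Cj$ with $(1-|X|/|\Omega|)^{k_j}\le2^{-j-2}$.

\emph{Step 2: a random field of slopes.}
Let $1=r_0>r_1>\cdots$ be scales, fixed in Step 3, such that each $r_{j-1}/r_j$
is an integer. Let $\mathcal Q_j$ be the partition of $[0,1)^n$ into half-open
cubes of side $r_j$. Denote the center of a cube $Q$ by $c_Q=(w_Q,z_Q)$. We assign
a slope $v_Q$ to each cube, starting with $0$ for $[0,1)^n$. Given
$Q\in\mathcal Q_{j-1}$ and $v_Q$, define
\[
 A_Q(w,z)=\Big(\frac{w-w_Q-(z-z_Q)v_Q}{r_{j-1}},\ z\Big).
\]
This affine map preserves heights and takes lines of slope $v_Q+r_{j-1}v$ to
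lines of slope $v$. Draw $\tau_{Q,1},\dots,\tau_{Q,k_j}$ uniformly from $\Omega$,
independently of each other and of all other draws, and put
\[
 S_Q=\bigcup_{i\le k_j}A_Q^{-1}(N+\tau_{Q,i}).
\]
Call a cube $Q'\in\mathcal Q_j$ with $Q'\subset Q$ \emph{served} if
$A_Qc_{Q'}-\tau_{Q,i}\in X$ for some $i$. In that case take the least such $i$
and set
\[
 v_{Q'}=v_Q+r_{j-1}\,\hat v(A_Qc_{Q'}-\tau_{Q,i}).
\]
Otherwise set $v_{Q'}=v_Q$. By \eqref{eq:datum}, a served cube satisfies
\begin{equation}\label{eq:served}
 \ell(c_{Q'},v_{Q'},t)\in S_Q,\qquad\forall t\in[T,T+1].
\end{equation}
All slopes have norm at most $2R$. Hence $A_Q$ is $(2+2R)/r_{j-1}$-Lipschitz, and
$A_Q(Q)-X\subset\Omega$.

Let $Q_j(x)$ be the cube of $\mathcal Q_j$ containing $x$. The slopes
$v_{Q_j(x)}$ converge to a limit $v(x)$, and $\|v(x)-v_{Q_j(x)}\|\le2Rr_j$. For
$t\in[T,T+1]$ put
\[
 y(x,t)=\ell(x,v(x),t),\qquad y_j(x,t)=\ell\big(c_{Q_j(x)},v_{Q_j(x)},t\big).
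\]
Then $\|y(x,t)-y_j(x,t)\|\le C_2r_j$, where $C_2$ depends only on $n,R,T$.

\emph{Step 3: good pairs.}
Call $(x,t)\in[0,1)^n\times[T,T+1]$ \emph{good} if, for every $j\ge1$,
\begin{enumerate}[label=(\roman*)]
\item $Q_j(x)$ is served;
\item $\dist(y_j(x,t);S_{\tilde Q})>(2C_2+1)r_j$ for every
$\tilde Q\in\mathcal Q_{j-1}$ other than $Q_{j-1}(x)$;
\item $\dist(x;\partial Q_j(x))\ge2^{-j}r_j/(8n)$.
\end{enumerate}
Draw $(x,t)$ uniformly and independently of the translations. For a given $j$,
each of (i) and (iii) fails with probability at most $2^{-j-2}$.

For (ii), condition on $(x,t)$, on the draws of the earlier generations, and on
the draws attached to $Q_{j-1}(x)$. This fixes $y_j(x,t)$ and all the maps
$A_{\tilde Q}$, while the vectors $\tau_{\tilde Q,i}$ with
$\tilde Q\ne Q_{j-1}(x)$ remain uniform. If (ii) fails, then one of these vectors
lies in $A_{\tilde Q}y_j(x,t)-N^{C_3r_j/r_{j-1}}$, where $C_3$ depends only on
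$n,R,T$. The probability of this event is at most
\begin{equation}\label{eq:collide}
 k_j\,r_{j-1}^{-n}\,\big|N^{C_3r_j/r_{j-1}}\big|\,/\,|\Omega| .
\end{equation}
Since $N$ is compact and null, we can choose the $r_j$ successively so that
\eqref{eq:collide} is at most $2^{-j-2}$. In case~\ref{rev:b} we have
$|N^\delta|\le\delta^\sigma$ for small $\delta$, so we may take
\begin{equation}\label{eq:scales}
 r_j=2^{-M^j}\quad(j\ge1)
\end{equation}
with a large integer $M$. The failure probabilities add up to at most $3/4$. By
Fubini's theorem, we can fix the translations so that the good pairs have measure
at least $1/4$. Let $P_0$ be a compact set of good pairs with $|P_0|>0$.

\emph{Step 4: reading the step-size.}
Let $(x,t),(\tilde x,\tilde t)\in P_0$, and write $y,\tilde y$ for the
corresponding points. Put $\alpha=t-z$ and $\tilde\alpha=\tilde t-\tilde z$.
Suppose that $\|y-\tilde y\|\le r_j$ for some $j\ge1$. Then $y_j(x,t)$ is within
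$(2C_2+1)r_j$ of $y_j(\tilde x,\tilde t)$. The latter point belongs to
$S_{Q_{j-1}(\tilde x)}$, by (i) and \eqref{eq:served}. So (ii) forces
$Q_{j-1}(x)=Q_{j-1}(\tilde x)$. As $t$ and $\tilde t$ are the heights of $y$ and
$\tilde y$, we obtain
\begin{equation}\label{eq:decode}
 \|y-\tilde y\|\le r_j\quad\Longrightarrow\quad|\alpha-\tilde\alpha|\le2r_{j-1}.
\end{equation}
Thus $\alpha=\psi(y)$ on $P_0$ for a uniformly continuous function $\psi$.

If $x\ne\tilde x$, let $j$ be the first index with $Q_j(x)\ne Q_j(\tilde x)$. By
(iii) and $r_j\le2^{-j}$,
\begin{equation}\label{eq:slope}
 \|x-\tilde x\|\ge r_j^2/(8n),\qquad\|v(x)-v(\tilde x)\|\le4Rr_{j-1}.
\end{equation}
So $v$ is uniformly continuous on the projection of $P_0$. Under
\eqref{eq:scales}, we have $r_{j-1}=r_j^{1/M}=r_{j+1}^{1/M^2}$ for $j\ge2$. Then
\eqref{eq:decode} and \eqref{eq:slope} show that the bounded maps $\psi$ and $v$
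are H\"older continuous with exponent $\kappa=M^{-2}$.

Extend $\psi$ and $v$ from these compact sets to $\R^n$, by Tietze's theorem in
case~\ref{rev:a} and by McShane's theorem in case~\ref{rev:b}. Put $g=-(v,1)$.
Then $y(x,t)=x-\alpha g(x)$ on $P_0$. Finally, let $P$ be the image of $P_0$
under the measure-preserving map $(x,t)\mapsto(x,t-z)$, and note that $t-z\ge1$.
\end{proof}

\subsection{From Revealing Fields to Cost Functions}
A revealing field need not be a gradient, but it only has to agree with one on a
set of positive measure. The next lemma is a local form of Alberti's Lusin-type
theorem for gradients \cite{Alberti}; see \cite{Balogh} for H\"older versions and
\cite{MS} for general measures.

\begin{lem}[Prescribing a gradient]\label{lem:lusin}
Let $h$ be a continuous vector field near $p\in\R^n$ with $h(p)=0$, and let
$\eta>0$. For every small $r>0$ and every Borel probability measure $\mu$ on
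$B(p;r)$, there is $u\in\C^1(\R^n)$, supported in $B(p;\eta)$, such that
\[
 \sup\|\nabla u\|\le\eta,\qquad\mu\{\nabla u\ne h\}\le1/3 .
\]
If $h$ is $\kappa$-H\"older and $0<\nu<\kappa\le1$, we may also require
$u\in\C^{1,\nu}_\eta(\R^n)$.
\end{lem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

All our examples are small perturbations of
\[
 f_0(x)=\sum_{i<n}(1-\cos x_i)+\cos x_n .
\]
Its critical points are nondegenerate, and $0$ is a strict saddle. Its gradient
is $1$-Lipschitz and bounded by $\sqrt n$, so $f_0\in\C^{1,\nu}_{2\sqrt n}$ for
every $\nu\in(0,1)$. On the segment $\{se_1:0<s\le1\}$, the iteration
\eqref{eq:dealc} for $f_0$ is $s\mapsto s-\alpha\sin^{1+\beta}s$. For every
$\alpha\in(0,1)$, it decreases strictly to $0$. Given $\alpha_0\in(0,1)$, let
$p_0=e_1,p_1,p_2$ be the first three points of this orbit for the step-size
$\alpha_0$.

\begin{prop}[Trapping in two steps]\label{prop:trap}
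Suppose that there is a revealing field on $\R^n$. Let $\beta\ge0$ and
$\alpha_0\in(0,1)$, and let $\eta>0$ be small. Then there are $u_0,u_1\in\C^1$,
with $u_i$ supported in $B(p_i;\eta)$ and $\sup\|\nabla u_i\|\le\eta$, such that
$f=f_0+u_0+u_1$ has the following property. For a set of positive measure of
pairs $(x^0,\alpha)$ within distance $\eta$ of $(p_0,\alpha_0)$, the iteration
\eqref{eq:dealc} satisfies
\[
 x^1\in B(p_1;\eta),\qquad x^2=p_2,\qquad x^k\to0 .
\]
If the field is $\kappa$-H\"older revealing and $\nu<\kappa$, we may take
$u_0,u_1\in\C^{1,\nu}_\eta(\R^n)$.
\end{prop}

\begin{proof}
Take $\eta<1-\alpha_0$ so small that the closed balls of radius $\eta$ about
$p_0$ and $p_1$ and the segment $[0,p_2]$ are pairwise disjoint. Let $(g,\psi,P)$
be as in Definition~\ref{def:rev}, and pick a point of $P$ all of whose
neighborhoods meet $P$ in positive measure. The definition is invariant under
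rescaling of $\alpha$ and under invertible affine changes of $x$, with $g$ and
$\psi$ transformed accordingly. Since $g$ never vanishes, we may assume that the
chosen point is $(p_0,\alpha_0)$ and that $g(p_0)=J(\nabla f_0(p_0))$. Then
$p_0-\alpha_0g(p_0)=p_1$ and $\psi(p_1)=\alpha_0$. The fields
\[
 h_0(x)=J^{-1}(g(x))-\nabla f_0(x),\qquad
 h_1(y)=J^{-1}\Big(\frac{y-p_2}{\psi(y)}\Big)-\nabla f_0(y)
\]
vanish at $p_0$ and $p_1$, respectively. Near these points they are continuous,
or $\kappa$-H\"older, because $J^{-1}$ is smooth away from $0$.

Fix $r<\eta$ small enough for Lemma~\ref{lem:lusin} to apply to both fields. Let
$P'$ be the intersection of $P$ with a ball about $(p_0,\alpha_0)$ of radius less
than $r$, so small that $x-\alpha g(x)\in B(p_1;r)$ on $P'$. Let $\mu_0$ and
$\mu_1$ be the images of the normalized Lebesgue measure on $P'$ under
$(x,\alpha)\mapsto x$ and $(x,\alpha)\mapsto x-\alpha g(x)$. Let $u_i$ be given by
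Lemma~\ref{lem:lusin} for $h_i$ and $\mu_i$. On at least one third of $P'$, the
field $G=J\circ\nabla f$ satisfies both
\[
 G(x)=g(x)\qquad\text{and}\qquad
 G(y)=\frac{y-p_2}{\psi(y)}=\frac{y-p_2}{\alpha},\quad\text{where }y=x-\alpha g(x).
\]
For such a pair, $x^0=x$ gives $x^1=y$ and $x^2=p_2$. Since $f=f_0$ near
$[0,p_2]$, the remaining iterates converge to $0$.
\end{proof}

\begin{rem}\label{rem:f}
For small $\eta$, the function $f$ has the same critical points and minimizers as
$f_0$, and it equals $f_0$ near each of them. In particular, it attains its
infimum and satisfies the KL inequality with exponent $1/2$ at every point.
\end{rem}

\subsection{Consequences for DEAL-C}
The second main result is a converse of Theorem~\ref{thm:avoid}~\ref{av:c}. The
passage from its first assertion to the second follows the argument that Keleti
\cite{Keleti} gave for his line segment extension conjecture.

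\begin{thm}[Avoidance implies the Nikodym and Kakeya conjectures]\label{thm:converse}
Let $n\ge2$ and suppose that $\mathsf A(n)$ holds. Then:
\begin{enumerate}
\item\label{co:a} every Nikodym set $N\subset\R^n$ has $\udim N=n$;
\item\label{co:b} for $2\le d\le n+1$, every Kakeya set $K\subset\R^d$ has
$\udim K\ge d-1/\lfloor(n+1)/d\rfloor$.
\end{enumerate}
In particular, if $\mathsf A(n)$ holds for infinitely many $n$, then
$\udim K=d$ for every $d\ge2$ and every Kakeya set $K\subset\R^d$.
\end{thm}

\begin{proof}
\ref{co:a} Suppose that $\udim N<n$. Proposition~\ref{prop:rev}~\ref{rev:b} gives
a $\kappa$-H\"older revealing field. Put $\nu=\kappa/2$, $\beta=(1-\nu)/\nu$,
$L=2\sqrt n+1$, and $\alpha_0=L^{-1/\nu}/2$. Apply Proposition~\ref{prop:trap}
with a small $\eta<\alpha_0$. Then $f\in\C^{1,\nu}_L$, and $f$ attains its infimum
by Remark~\ref{rem:f}. The trapped pairs have positive measure, and their
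step-sizes lie in $(0,L^{-1/\nu})$. This contradicts $\mathsf A(n)$.

\ref{co:b} Put $l=\lfloor(n+1)/d\rfloor$, and suppose that $\udim K<d-1/l$. The
product $K'$ of $l$ copies of $K$ and $[0,1]^{n+1-ld}$ is a Kakeya set in
$\R^{n+1}$ with $\udim K'<n$. Translate it into $\R^n\times[1,\infty)$, and put
\[
 N=\{y/t:(y,t)\in K'\}.
\]
This is a compact Lipschitz image of $K'$, so $\udim N<n$. For each $x\in\R^n$,
the set $K'$ contains a segment $\{(b+tx,t):t\in I\}$. Hence $N$ contains
$\{x+b/t:t\in I\}$. If $x\notin N$, then $b\ne0$, and this is a nondegenerate
segment on a line through $x$. Since $N$ is null, it is a Nikodym set. This
contradicts~\ref{co:a}.
\end{proof}

The same construction shows, unconditionally, that neither the generic choice of
the step-size nor the H\"older continuity can simply be dropped.

\begin{thm}[Two failures of avoidance]\label{thm:sharp}
Let $n\ge2$.
\begin{enumerate}
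\item\label{sh:a} Let $\nu\in(0,1)$, $L=2\sqrt n+1$, and
$\alpha_0\in(0,L^{-1/\nu}]$. There is a function satisfying
Assumption~\ref{ass:basic} for which DEAL-C with step-size $\alpha_0$ converges
to a strict saddle from a set of initial points of positive measure.
\item\label{sh:b} Let $\beta\ge0$, and let $I\subset(0,1)$ be a nonempty open
interval. There is $f\in\C^1(\R^n)$, attaining its infimum, for which
\eqref{eq:dealc} converges to a strict saddle for a set of pairs
$(x^0,\alpha)\in\R^n\times I$ of positive measure. These sequences satisfy
\eqref{eq:deal} with $\theta=2+\beta$ and a common $\rho>0$.
\end{enumerate}
\end{thm}

\begin{proof}
\ref{sh:a} The field $h(y)=J^{-1}((y-p_2)/\alpha_0)-\nabla f_0(y)$ is smooth near
$p_1$ and vanishes there. Apply Lemma~\ref{lem:lusin} with $\kappa=1$, a small
$\eta$, and the normalized Lebesgue measure on $B(p_1;r)$. Then $f=f_0+u$
satisfies Assumption~\ref{ass:basic}. At least two thirds of this ball is mapped
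to $p_2$ in one step, and the orbit of $p_2$ converges to $0$.

\ref{sh:b} By Remark~\ref{rem:null} and Proposition~\ref{prop:rev}~\ref{rev:a},
there is a revealing field. Apply Proposition~\ref{prop:trap} with
$\alpha_0\in I$ and a small $\eta$. Since $f_0(p_0)>f_0(p_1)>f_0(p_2)$, each of
the first two steps decreases $f$ by at least a fixed positive amount, while
$\nabla f$ is bounded. Each later step is a gradient step for $f_0$ with
step-size $\alpha\|\nabla f_0(x^k)\|^\beta\le1$. It therefore decreases $f$ by at
least $\frac\alpha2\|\nabla f(x^k)\|^{2+\beta}$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
For $n\ge2$ we have proved the implications
\[
 \mathsf K(n+1)\ \Longrightarrow\ \mathsf A(n)\ \Longrightarrow\
 \udim N=n\ \text{ for every Nikodym set }N\subset\R^n .
\]
A proof that DEAL-C with one generic step-size avoids strict saddles in all
dimensions would therefore prove the Kakeya conjecture for upper Minkowski
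dimension. A counterexample would disprove its discretized form. Drawing one
step-size per coordinate, once and for all, removes the difficulty, and this case
uses only C\'ordoba's planar estimate.

The first case that we leave undecided is $\mathsf A(3)$, which would follow from
$\mathsf K(4)$. We also give no bound on the time needed to leave a saddle. Since
the results concern null sets and exact arithmetic, we report no numerical
experiments.

\appendix
\section{Appendix}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:lusin}]
Let $\omega$ be a nondecreasing modulus of continuity of $h$ near $p$, with
$\omega(t)=Ct^\kappa$ in the H\"older case. Put $s_0=s_1=r$. Choose
$s_j\downarrow0$ with integer ratios $s_j/s_{j+1}$, and put
$\omega_j=\omega((1+\sqrt n)s_{j-1})$. In the continuous case, choose the $s_j$ so
that $\omega_j\le2^{2-j}\omega_1$. In the H\"older case, take $s_j=2^{1-j}r$ for
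$j\ge1$.

Consider the nested grids of cubes of sides $s_1,s_2,\dots$, all translated by
one vector drawn uniformly from $[0,r)^n$. Keep the cubes of side $s_1$ that meet
$B(p;r)$, together with their descendants. They lie in $B(p;(1+\sqrt n)r)$. For a
cube $Q$ of generation $j$, with center $c_Q$ and parent $\hat Q$, put
\[
 \xi_Q=h(c_Q)-h(c_{\hat Q}),
\]
where $c_{\hat Q}$ means $p$ if $j=1$. Then $\|\xi_Q\|\le\omega_j$.

Let $\epsilon_j=1/(6nj^2)$. The \emph{core} of $Q$ is the concentric open cube of
side $(1-\epsilon_j)s_j$. Take a smooth function $\chi_Q$, supported in the
interior of $Q$ and equal to $1$ on the core, whose derivatives of order $i\le2$
are bounded by $C(\epsilon_js_j)^{-i}$. Define
\[
 \phi_j(x)=\sum_{Q\text{ of generation }j}\chi_Q(x)\ip{\xi_Q}{x-c_Q},
 \qquad u=\sum_{j\ge1}\phi_j .
\]
The terms of $\phi_j$ have disjoint supports, so
\[
 \sup\|\nabla\phi_j\|\le Cj^2\omega_j,\qquad
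 \sup\|\nabla^2\phi_j\|\le Cj^4\omega_j/s_j .
\]
Hence the series converges in $\C^1$, and $\sup\|\nabla u\|\le C\omega_1$. In the
H\"older case, the two bounds show that the $\nu$-H\"older constant of
$\nabla\phi_j$ is at most $Cj^4s_j^{\kappa-\nu}$. That of $\nabla u$ is therefore
at most $Cr^{\kappa-\nu}$. For small $r$, these quantities are at most $\eta$, and
$u$ is supported in $B(p;\eta)$.

If $x\in B(p;r)$ lies in the core of a cube $Q_j$ of generation $j$ for every $j$,
then $\nabla u(x)=\sum_j\xi_{Q_j}=h(x)-h(p)=h(x)$. For a fixed $x$, the
probability that it misses the core in some generation is at most
$\sum_jn\epsilon_j<1/3$. By Fubini's theorem, some translation of the grids gives
$\mu\{\nabla u\ne h\}\le1/3$.
\end{proof}

\end{document}
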